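\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\bR{{\mathbb R}}\def\bE{{\mathbb E}}\def\bP{{\mathbb P}}
\def\cC{{\mathscr C}}\def\cS{{\mathscr S}}
\def\cT{{\mathcal T}}\def\cK{{\mathcal K}}\def\cR{{\mathcal R}}
\def\<{\langle}\def\>{\rangle}
\def\one{{\mathbf 1}}\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Concave price impact in a target zone model\\ and the best approximation by superprocesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For cost exponents $p\ge2$, Neuman and Schied identified the minimal cost of liquidating a position at the barrier of a target zone with the log-Laplace functional of a catalytic superprocess. We determine how much of this identity survives for $1<p<2$, the case of concave price impact, when the price is a reflected Brownian motion and the inventory penalties are bounded by $M$. We construct a catalytic superprocess with $O(\log M)$ types that gives the minimal cost up to a factor of order $(\log M)^{2-p}$, together with a strategy of the same accuracy. We then prove a matching lower bound: if the price starts at the barrier and the running penalty may depend on time, no random measure has a log-Laplace functional that improves on this order. For time-independent penalties, our superprocess is accurate up to a factor depending only on $p$, and no random measure can bring this factor arbitrarily close to one.
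\end{abstract}

\section{Introduction}

In a target zone, a monetary authority prevents an exchange rate from crossing a given level, and the rate is commonly described by a reflected diffusion~\cite{Krugman}. Neuman and Schied~\cite{NS} studied an investor who trades only at the barrier and whose trading speed $\xi$ is measured in local time. As in the Almgren--Chriss model~\cite{AC,Almgren}, temporary price impact generates costs at the rate $|\xi|^p$. Building on~\cite{Schied}, they showed that the minimal cost, as a function of the penalties on the inventory, is the log-Laplace functional of a superprocess with a point catalyst in the sense of~\cite{DF}. The same functional determines the optimal strategy.

This result requires $p\ge2$, which means that price impact is linear or convex in the trading speed. Empirical studies point to concave impact. The estimate in~\cite{ATHL} corresponds to $p=8/5$, and square-root impact to $p=3/2$. Liquidation problems with such exponents can be treated by backward equations; see~\cite{AJK} and, for a reflected price, \cite{EQW}. A different approach to target zones, for quadratic costs, is taken in~\cite{BMO}. The connection with branching, however, breaks down. The branching mechanism would have to be a multiple of $x^{p/(p-1)}$, and it is classical that powers greater than two are not branching mechanisms. This obstruction concerns only exact identities. It leaves open whether some other branching process, or some random measure without any branching structure, describes the cost up to a constant factor.

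We answer this question for a reflected Brownian price. For penalties bounded by $M$, and a start at the barrier, the best possible factor has the exact order $(\log M)^{2-p}$. For square-root impact this is $\sqrt{\log M}$. The lower bound holds for all random measures and uses running penalties that depend on time, as is allowed in~\cite{Schied}. It is attained by an explicit catalytic superprocess with $O(\log M)$ types. For the time-independent penalties of~\cite{NS}, the same process achieves a factor that does not depend on $M$.

The construction rests on the observation that a power greater than two is comparable to an infimal convolution of quadratic functions restricted to bounded intervals. Each of these functions is assigned to one type. The resulting process has nonlocal branching in the sense of~\cite{DGL}. As in Fleischmann and Le Gall~\cite{FLG}, we analyze it on the time axis at the catalyst.

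For the lower bound we place penalties on a random Cantor set of dates. The closest earlier work here concerns trees. Lyons~\cite{Lyons} showed that percolation is governed by a quadratic capacity, and Pemantle and Peres~\cite{PP} related other concave recursions to nonlinear capacities, which behave differently at criticality. We use the percolation recursion of~\cite{Lyons,Marchal,PP} and an estimate modeled on Wolff's inequality~\cite{HW}. Averaging over a random Cantor set to obtain a bound of order $1/N$ for $N$ scales is also the method of~\cite{PS} for Buffon's needle. To apply these ideas to an arbitrary random measure, we need a bound on the liquidation cost that is uniform in the number of scales.

The results are stated in Section~\ref{sec-res} and proved in Section~\ref{sec-proofs}.

\section{Statement of Results}\label{sec-res}

Under $P_z$, let $S$ be a standard Brownian motion started at $z\ge0$ and reflected at $0$, with its augmented natural filtration. Its local time $L$ at the barrier is normalized as in~\cite{NS}, so that
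$$E_z[L_t]=\int_0^t\sqrt{2/(\pi s)}\,e^{-z^2/(2s)}\,ds.$$
By scaling, we take the time horizon and the initial position equal to one. A strategy is a progressively measurable process $\xi$ with $\int_0^1|\xi_t|\,dL_t<\infty$ a.s., and its inventory is $X_t=1+\int_0^t\xi_s\,dL_s$.

A \emph{penalty} is a pair of bounded measurable functions $\phi:[0,1]\times\bR_+\to\bR_+$ and $\varrho:\bR_+\to\bR_+$. The first argument of $\phi$ is the time to maturity. The penalty is \emph{time-independent} if $\phi$ does not depend on this argument, and \emph{bounded by $M$} if $\phi,\varrho\le M$. We consider the cost
\begin{equation}\label{cost}
\cC_z(\xi)=E_z\bigg[\int_0^1|\xi_t|^p\,dL_t+\int_0^1\phi(1-t,S_t)|X_t|^p\,dt+\varrho(S_1)|X_1|^p\bigg]
\end{equation}
and its infimum $V_z(\phi,\varrho)$ over all strategies. Throughout, $1<p<2$, $M\ge3$, and
$$\beta=\frac1{p-1}>1,\qquad q=1+\beta>2,\qquad\theta_j=2^{(p-1)j}\quad(j\ge0).$$
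The letters $c$ and $C$ denote positive constants that depend only on $p$. In the proofs they may change from line to line. We write $\<f,\mu\>=\int f\,d\mu$.

\subsection{Approximate solution of the control problem}

Let $n=\lceil\beta\log_2M\rceil$. Our superprocess is made of \emph{packets} of types $0,\dots,n$. At age $t$, a packet of type $j$ with finite initial measure $\mu$ is the deterministic measure
$$E_\mu\big[e^{-2^jL_t};\,S_t\in\cdot\,\big],\qquad\text{where }E_\mu=\int\mu(dz)\,E_z.$$
If $j<n$, the packet gives birth at the ages of a Poisson process with intensity measure
$$2^{p(j+1)}E_\mu\big[e^{-2^jL_t}\,dL_t\big].$$
Each child is a packet of type $j+1$ with initial measure $m\delta_0$, where $m$ is exponentially distributed with mean $1/\theta_{j+1}$. These masses are independent, and packets evolve independently given their initial measures. Thus mass is created and destroyed only at the barrier.

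We start with one packet of each type and denote by $Y_t^j$ the sum of all packets of type $j$ at time $t$. Under $\bP_z$, each of the $n+1$ initial measures is $\delta_z$. Only the last type is tested against the penalty:
\begin{equation}\label{udef}
u(t,z)=-\log\bE_z\Big[\exp\Big(-\int_0^t\<\phi(t-s,\cdot),Y^n_s\>\,ds-\<\varrho,Y^n_t\>\Big)\Big].
\end{equation}

\begin{proposition}\label{prop-Y}
The process $(Y^0,\dots,Y^n)$ is a Markov process with the branching property, and its components are finite measures. We have $u=u_0+\dots+u_n$, where
\begin{align*}
u_n(t,z)&=E_z\Big[e^{-2^nL_t}\varrho(S_t)+\int_0^te^{-2^nL_s}\phi(t-s,S_s)\,ds\Big],\\
u_j(t,z)&=2^{p(j+1)}E_z\Big[\int_0^te^{-2^jL_s}\frac{u_{j+1}(t-s,0)}{\theta_{j+1}+u_{j+1}(t-s,0)}\,dL_s\Big],\qquad j<n.
\end{align*}
\end{proposition}

The process depends on $p$ and $M$ but not on the penalty. Our first main result is the counterpart of~\cite[Theorem 2.2]{NS} for concave impact.

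\begin{theorem}\label{thm-upper}
There is a constant $C\ge1$, depending only on $p\in(1,2)$, with the following property. Let $(\phi,\varrho)$ be bounded by $M$. Put $\Delta=1$ if it is time-independent and $\Delta=(\log M)^{2-p}$ otherwise. Then, for all $z\ge0$,
\begin{equation}\label{main-upper}
C^{-1}u(1,z)\le V_z(\phi,\varrho)\le C\Delta\,u(1,z).
\end{equation}
Moreover, the strategy with inventory
$$X_t=\exp\Big(-\int_0^t\big(C\Delta\,u(1-s,0)\big)^\beta\,dL_s\Big)$$
costs at most $C^2\Delta\,V_z(\phi,\varrho)$.
\end{theorem}

\subsection{A lower bound for arbitrary random measures}

Let $Z=(Z',Z'')$ be any pair of random nonnegative measures on $[0,1]\times\bR_+$ and $\bR_+$, and let
$$\Lambda_Z(\phi,\varrho)=-\log\bE\big[\exp(-\<\phi,Z'\>-\<\varrho,Z''\>)\big].$$
We assume no Markov property, branching property, or moment condition. Every measure-valued process gives such a pair through its occupation measure and its final state, as in~\eqref{udef}. We ask for constants $A,B\ge1$ such that
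\begin{equation}\label{approx}
B^{-1}V_0(\phi,\varrho)\le\Lambda_Z(\phi,\varrho)\le A\,V_0(\phi,\varrho).
\end{equation}

\begin{theorem}\label{thm-lower}
Let $1<p<2$ and $A,B\ge1$. If some $Z$ satisfies~\eqref{approx} for all penalties $(\phi,0)$ bounded by $M$, including the time-dependent ones, then
$$AB\ge c\,(\log M)^{2-p}.$$
\end{theorem}

By Theorem~\ref{thm-upper}, time dependence is essential here. Without it, there remains the following form of the classical obstruction.

\begin{proposition}\label{prop-exact}
Let $1<p<2$ and $A,B\ge1$. If some $Z$ satisfies~\eqref{approx} for the constant penalties $(0,\lambda)$ with $0<\lambda\le1$, then $AB\ge1+c$.
\end{proposition}

Let $D(M)$ be the infimum of $AB$ over all $Z$ and $A,B\ge1$ for which~\eqref{approx} holds for every penalty bounded by $M$. Define $D_0(M)$ in the same way for time-independent penalties. The three preceding results combine as follows.

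\begin{corollary}
For $1<p<2$ and $M\ge3$,
$$c\,(\log M)^{2-p}\le D(M)\le C\,(\log M)^{2-p}\qquad\text{and}\qquad 1+c\le D_0(M)\le C.$$
\end{corollary}

\begin{remark}
For $p\ge2$, time dependence causes no loss, because the log-Laplace equation used in~\cite{NS} also holds for time-dependent $\phi$; see~\cite[Section 3.4]{Dynkin}. Note also that Theorem~\ref{thm-lower} concerns Laplace functionals. It does not restrict probabilistic formulas of other kinds, such as the voting models of~\cite{AHR}.
\end{remark}

\section{Proofs}\label{sec-proofs}

\begin{proof}[Proof of Proposition~\ref{prop-Y}]
Each packet has a finite total birth intensity, and there are $n+1$ types. Hence a.s.\ only finitely many packets are born. By the Markov property of $S$, a packet of any age continues like a new packet started from its current measure. Both its evolution and its birth intensity are linear in that measure, so packets of the same type can be merged. This gives the Markov and branching properties.

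We claim that a packet of type $j$ with initial measure $\mu$, together with its descendants, contributes the factor $e^{-\<u_j(t,\cdot),\mu\>}$ to the expectation in~\eqref{udef}. This is clear for $j=n$. For $j<n$ it follows by downward induction from the exponential formula for Poisson processes, since $\bE[1-e^{-mx}]=x/(\theta+x)$ when $m$ is exponential with mean $1/\theta$.
\end{proof}

We now reduce the problem to the time axis. For $t>0$ and $y,r\ge0$ let
$$e_t(y)=\frac{y\,e^{-y^2/(2t)}}{\sqrt{2\pi t^3}},\qquad k_r(t)=2\int_0^\infty e^{-2ry}e_t(y)\,dy,\qquad k(t)=k_0(t)=\sqrt{\frac2{\pi t}}.$$
For $y>0$, $t\mapsto e_t(y)$ is the density of the hitting time of $0$ under $P_y$. The Laplace transform of $k_r$ is $\lambda\mapsto(r+\sqrt{\lambda/2})^{-1}$. Hence $k*k=2$ and $k_r-k_{r'}=(r'-r)k_r*k_{r'}$. For $r>0$, the function $rk_r(t)=r^2k_1(r^2t)$ is a strictly positive probability density on $(0,\infty)$. The definition also gives
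\begin{equation}\label{kernel}
k_r(t)\le\min\{t^{-1/2},r^{-2}t^{-3/2}\},\qquad\text{and}\qquad k\le Ck_1\ \text{ on }(0,1].
\end{equation}

Let $\cS$ be the space of measurable $f:(0,1]\to\bR$ with $\sup_t\sqrt t\,|f(t)|<\infty$. Its nonnegative elements are called \emph{sources}. For $f\in\cS$, the functions
$$G_rf(t)=\int_0^tk_r(t-s)f(s)\,ds,\qquad Gf=G_0f,$$
are bounded. By the resolvent identity, for bounded $W$,
\begin{equation}\label{res}
W=Gf\quad\Longleftrightarrow\quad W=G_r(f+rW).
\end{equation}
Finally, we put
$$\psi(x)=(p-1)x^q,\qquad\sigma=1-p/2\in(0,1/2).$$

\begin{lemma}\label{lem-comp}
For each source $\kappa$, the equation $v=G(\kappa-\psi(v))$ has a unique bounded nonnegative solution $v=v[\kappa]$. Let $T\le1$, $f\in\cS$, and $W=Gf\ge0$. If $f+\psi(W)\ge\kappa$ on $(0,T]$, then $W\ge v$ on $(0,T]$. If $f+\psi(W)\le\kappa$ there, then $W\le v$ there.
\end{lemma}

\begin{proof}
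Choose $r$ so large that $\chi(x)=rx-\psi(x)$ is increasing on an interval $[0,x_0]$ containing the ranges of the functions involved. There $\chi$ is also $r$-Lipschitz. By~\eqref{res}, the equation reads $v=G_r(\kappa+\chi(v))$. The right-hand side preserves the set $\{0\le v\le G\kappa\}$, and it is a contraction in the supremum norm because $r\int_0^1k_r<1$. This gives existence.

If $f+\psi(W)\ge\kappa$ on $(0,T]$, then $W\ge G_r(\kappa+\chi(W))$ there. Thus $(v-W)^+\le rG_r(v-W)^+$, which forces $(v-W)^+=0$ on $(0,T]$. The other comparison is symmetric, and uniqueness follows.
\end{proof}

In the two cases of the lemma we call $W$ a supersolution and a subsolution. The lemma and the superadditivity of $\psi$ show that $v[\kappa]$ is increasing and subadditive in $\kappa$. The equation itself gives
\begin{equation}\label{elementary}
G\kappa-G\big((G\kappa)^q\big)\le v[\kappa]\le G\kappa.
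\end{equation}

Next, let $R_j=2^jG_{2^j}$. For a source $\kappa$ define
\begin{equation}\label{system}
f_n=R_n\kappa,\qquad f_j=R_j\Big(\frac{f_{j+1}}{1+2^{-p(j+1)}f_{j+1}}\Big)\quad(0\le j<n),
\end{equation}
and put $w_j=2^{-j}f_j$ and $w=w[\kappa]=w_0+\dots+w_n$. Clearly, $w[\kappa]$ is increasing in $\kappa$. The \emph{source of a penalty} is
\begin{equation}\label{source}
\kappa(t)=\int_0^\infty e_t(y)\varrho(y)\,dy+\int_0^t\!\!\int_0^\infty e_{t-s}(y)\phi(s,y)\,dy\,ds.
\end{equation}
It belongs to $\cS$. Since $(k*e_\cdot(y))(t)$ is the density of $S_t$ at $y>0$ under $P_0$,
\begin{equation}\label{Gkappa}
G\kappa(t)=E_0\Big[\varrho(S_t)+\int_0^t\phi(t-s,S_s)\,ds\Big].
\end{equation}
The first part of the next lemma is the verification argument of~\cite{NS,Schied}, which does not need $p\ge2$.

\begin{lemma}\label{lem-ver}
Let $\kappa$ be the source of $(\phi,\varrho)$, and let $v=v[\kappa]$ and $w=w[\kappa]$. Then $V_0(\phi,\varrho)=v(1)$ and $u(\cdot,0)=w$ on $(0,1]$. For each $z>0$ there is $h_z\ge0$ such that
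\begin{equation}\label{otherz}
V_z(\phi,\varrho)=h_z+\int_0^1e_s(z)v(1-s)\,ds,\qquad u(1,z)=h_z+\int_0^1e_s(z)w(1-s)\,ds.
\end{equation}
For $z\ge0$ and every strategy with $\xi\le0$ and $X\ge0$,
\begin{equation}\label{excess}
\cC_z(\xi)=V_z(\phi,\varrho)+E_z\int_0^1\Big(|\xi_t|^p-p|\xi_t|X_t^{p-1}v(1-t)+X_t^p\psi(v(1-t))\Big)dL_t.
\end{equation}
\end{lemma}

\begin{proof}
Define
$$U(t,z)=E_z\Big[\varrho(S_t)+\int_0^t\phi(t-s,S_s)\,ds-\int_0^t\psi(v(t-s))\,dL_s\Big].$$
By~\eqref{Gkappa}, $U(\cdot,0)=v$. By the strong Markov property and the optional section theorem,
$$U(1-t,S_t)+\int_0^t\phi(1-s,S_s)\,ds-\int_0^t\psi(v(1-s))\,dL_s,\qquad 0\le t\le1,$$
is indistinguishable from a square-integrable martingale. This martingale is continuous, as the filtration is Brownian. Let $\xi\le0$ and $X\ge0$. Integration by parts for $X_t^pU(1-t,S_t)$ gives~\eqref{excess} with $U(1,z)$ in place of $V_z(\phi,\varrho)$. By Young's inequality the integrand is nonnegative, and it vanishes for $\xi_t=-X_tv(1-t)^\beta$. For an arbitrary strategy, passing to the inventory $(1-\int_0^t\xi_s^-\,dL_s)^+$ does not increase the cost. Hence $V_z(\phi,\varrho)=U(1,z)$.

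The identity $1-e^{-rL_t}=r\int_0^te^{-r(L_t-L_s)}\,dL_s$ and the Markov property show that $g=u_n(\cdot,0)$ solves $g=G\kappa-2^nGg$. By~\eqref{res}, $g=G_{2^n}\kappa=w_n$. In the same way,
$$E_0\int_0^te^{-rL_s}f(t-s)\,dL_s=G_rf(t)$$
for bounded $f$. At $z=0$, the recursion of Proposition~\ref{prop-Y} therefore becomes~\eqref{system}, and $u_j(\cdot,0)=w_j$.

Finally, \eqref{otherz} follows by stopping at the first visit to $0$ in the formulas for $U$ and $u_j$. Here $h_z$ is the expected penalty collected before that visit.
\end{proof}

The following upper bound will be used in the proofs of both theorems. For a compact interval $I$, we denote by $\lambda I$ the concentric interval of length $\lambda|I|$, and we let
$$\omega_I(t)=\Big(1+\frac{\dist(t,I)}{|I|}\Big)^{-3/2}\one_{\{t\ge\min I\}}.$$

\begin{lemma}\label{lem-bump}
Consider finitely many intervals $I$ with $2I\subset(0,T)$, where $T\le1$, and numbers $a_I\ge0$. Put
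$$b=\sum_Ia_I\one_I,\qquad H=\sum_Ia_I|I|^{-1/2}\omega_I.$$
If $\kappa$ and $g$ are sources with $\kappa+H\le C_0b^q+g$ on $(0,T]$, then $v[\kappa](T)\le C'Gg(T)$, where $C'$ depends only on $p$ and $C_0$.
\end{lemma}

\begin{proof}
Let $\chi_I$ be the continuous function that equals $1$ on $I$, vanishes outside $2I$, and is linear in between. Put $\eta_I=\frac12G\chi_I'$. Since $k*k=2$, we have $G\eta_I=\chi_I$. Moreover, $\eta_I(t)\ge0$ for $t\le\max I$, and $|\eta_I|\le C|I|^{-1/2}$ everywhere. For $t\ge\max I+|I|$, integration by parts gives
$$|\eta_I(t)|=\frac12\Big|\int_0^t k'(t-s)\chi_I(s)\,ds\Big|\le C|I|\dist(t,I)^{-3/2}.$$
Thus $\eta_I\ge-C_1|I|^{-1/2}\omega_I$ for an absolute constant $C_1\ge1$.

Choose $\lambda\ge1$ with $(p-1)\lambda^\beta\ge C_0C_1$, and let $W=\lambda(\sum_Ia_I\chi_I+C_1Gg)$. Then $W=Gf$ with $f\ge\lambda C_1(g-H)$, and
$$f+\psi(W)\ge\lambda C_1(g-H+C_0b^q)\ge\kappa\qquad\text{on }(0,T].$$
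Lemma~\ref{lem-comp} yields $v[\kappa](T)\le W(T)=\lambda C_1Gg(T)$.
\end{proof}

To compare $v$ with $w$, we introduce the losses
\begin{equation}\label{loss}
d_j=\frac{f_j^2}{2^{pj}+f_j}\le2^{-pj}f_j^2=\theta_j^{q-2}w_j^2\quad(1\le j\le n),\qquad d=\sum_{j=1}^nd_j.
\end{equation}
By~\eqref{res} and~\eqref{system},
\begin{equation}\label{telescope}
w_n=G(\kappa-f_n),\qquad w_j=G(f_{j+1}-d_{j+1}-f_j)\quad(j<n).
\end{equation}
Since $w_0=G_1(f_1-d_1)$, the last bound in~\eqref{kernel} gives
$$w_0+Gf_0=G(f_1-d_1)\le Cw_0.$$
Summing~\eqref{telescope}, we therefore find that, for every source,
\begin{equation}\label{wbar}
w=G(\kappa-f_0-d)\qquad\text{and}\qquad w\le G(\kappa-d)\le Cw.
\end{equation}

\begin{lemma}\label{lem-general}
If $\kappa$ is the source of a penalty bounded by $M$, then $cw\le v\le Cn^{2-p}w$ on $(0,1]$.
\end{lemma}

\begin{proof}
We have $w_n\le G\kappa\le2M\le2\theta_n$, and $f_j\le2^{p(j+1)}$ for $j<n$. Hence $w_j\le4\theta_j$ for all $j$, and so
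$$f_0+d\ge\frac15\sum_{j=0}^n\theta_j^{q-2}w_j^2.$$
Since the $\theta_j$ grow geometrically, there is $\delta=\delta(p)>0$ such that the indices with $\theta_j<\delta w$ contribute at most $w/2$ to $w=\sum_jw_j$. Where $w>0$, the Cauchy--Schwarz inequality and $q>2$ give
$$\frac{w^2}4\le\Big(\sum_{\theta_j\ge\delta w}\theta_j^{2-q}\Big)\sum_{j=0}^n\theta_j^{q-2}w_j^2\le Cw^{2-q}(f_0+d).$$
Thus $f_0+d\ge cw^q$. By~\eqref{wbar}, a small constant multiple of $w$ is a subsolution, and the first inequality follows.

For the second inequality let $a_j=2-j/n$ and $W=2Gf_0+\sum_{j=0}^na_jw_j$. Then $w\le W\le Cw$, and~\eqref{telescope} shows that $W=Gf$ with
$$f=\kappa+\sum_{j=1}^n\Big(\frac{f_j}n-a_{j-1}d_j\Big).$$
Put $x_j=w_j/\theta_j$, so that $d_j\le f_jx_j$ and $f_jx_j^\beta=w_j^q$. By distinguishing whether $x\le1/(2n)$ or not, we see that $2x\le1/n+2(2n)^{\beta-1}x^\beta$ for $x\ge0$. Therefore
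$$f\ge\kappa-Cn^{\beta-1}\sum_jw_j^q\ge\kappa-Cn^{\beta-1}W^q.$$
So $\lambda W$ is a supersolution whenever $\lambda\ge1$ and $(p-1)\lambda^\beta\ge Cn^{\beta-1}$. As $(\beta-1)/\beta=2-p$, the lemma is proved.
\end{proof}

For a time-independent penalty, the source~\eqref{source} is continuous, and $t^{3/2}\kappa(t)$ is nondecreasing. Indeed, $t^{3/2}e_t(y)$ is nondecreasing in $t$, and so is the second term in~\eqref{source}. This property removes the logarithm.

\begin{lemma}\label{lem-hom}
If $\kappa$ is a continuous source and $t^{3/2}\kappa(t)$ is nondecreasing, then $v[\kappa]\le Cw[\kappa]$ on $(0,1]$.
\end{lemma}

\begin{proof}
Fix $T\in(0,1]$. All functions are considered on $(0,T]$ only. Let $\tau$ be the largest $t\le T/2$ with $\kappa(t)\ge t^{-p/2}$, and let $\tau=0$ if there is none. Write $\kappa=\kappa_1+\kappa_2+\kappa_3$, where the summands are the restrictions of $\kappa$ to $(T/2,T]$, $(\tau,T/2]$, and $(0,\tau]$. By subadditivity it suffices to bound each $v[\kappa_i](T)$ by $Cw[\kappa](T)$.

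\medskip\noindent\textbf{Step 1: the source $\kappa_1$.}
The source $\tilde\kappa(t)=(t/T)^{3/2}\kappa(t)$ is nondecreasing, and $\kappa_1/3\le\tilde\kappa\le\kappa$. Consider the system~\eqref{system} for $\tilde\kappa$. Since $R_j\tilde\kappa\le\tilde\kappa$, we have $f_j\le\tilde\kappa$ for all $j$. We split the sum $d$ according to whether $2^{pj}=\theta_j^q$ exceeds $\lambda\tilde\kappa$. The two expressions in~\eqref{loss} give
$$d\le C\lambda^{-1}\tilde\kappa+C(\lambda\tilde\kappa)^{1-2/q}w[\tilde\kappa]^2.$$
Taking $\lambda$ large and using Young's inequality, we get $d\le\tilde\kappa/2+Cw[\tilde\kappa]^q$. By~\eqref{wbar}, a large constant multiple of $G(\tilde\kappa-d)$ is a supersolution for $\tilde\kappa$. Hence
\begin{equation}\label{step1}
v[\kappa_1](T)\le3v[\tilde\kappa](T)\le Cw[\tilde\kappa](T)\le Cw[\kappa](T).
\end{equation}

\medskip\noindent\textbf{Step 2: the source $\kappa_2$.}
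Here $\kappa_2(t)\le t^{-p/2}=t^{\sigma-1}$. Consider the system~\eqref{system} for $\eps\kappa_2$, where $0<\eps\le1$. For $i>j$, the resolvent identity gives $R_jR_i\le(1-2^{j-i})^{-1}R_j$ on nonnegative functions. Thus
$$f_j\le\eps R_jR_{j+1}\cdots R_n\kappa_2\le C\eps R_j\kappa_2.$$
Let $r_j=2^jk_{2^j}$ be the kernel of $R_j$. By~\eqref{kernel}, for $x,y>0$,
$$\sum_j2^{-pj}r_j(x)r_j(y)\le y^{-1/2}\sum_j\min\{2^{(2-p)j}x^{-1/2},2^{-pj}x^{-3/2}\}\le Cy^{-1/2}x^{-1/2-\sigma}.$$
Consequently,
$$d(t)\le C\eps^2\iint_{0<a<b<t}\kappa_2(a)\kappa_2(b)(t-b)^{-1/2}(t-a)^{-1/2-\sigma}\,da\,db.$$
For $a<b\le T/2$, splitting the following integral at $3T/4$ shows that
$$\int_b^Tk(T-t)(t-b)^{-1/2}(t-a)^{-1/2-\sigma}\,dt\le CT^{-1/2}(b-a)^{-\sigma}.$$
Since $\int_0^ba^{\sigma-1}(b-a)^{-\sigma}\,da$ is finite and independent of $b$, we obtain
$$Gd(T)\le C\eps^2T^{-1/2}\int_0^T\kappa_2(b)\,db\le C\eps^2G\kappa_2(T).$$
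For a small $\eps=\eps(p)$, this gives $G(\eps\kappa_2-d)(T)\ge\frac\eps2G\kappa_2(T)$. By~\eqref{elementary} and~\eqref{wbar},
\begin{equation}\label{step2}
v[\kappa_2](T)\le G\kappa_2(T)\le Cw[\eps\kappa_2](T)\le Cw[\kappa](T).
\end{equation}

\medskip\noindent\textbf{Step 3: the source $\kappa_3$.}
We may assume that $\tau>0$. Put $K=\kappa(\tau)\ge\tau^{-p/2}$. Then $\kappa(t)\le K(\tau/t)^{3/2}$ for $t\le\tau$, and the reverse inequality holds for $t\ge\tau$. We apply Lemma~\ref{lem-bump} with
$$I_i=[2^{-i-1}\tau,2^{-i}\tau],\qquad a_{I_i}=(2^{3i/2}K)^{1/q},\qquad0\le i\le m.$$
The function $H$ vanishes for $t<\min I_m$. Since $3/(2q)<1$,
$$H(t)\le C\sum_ia_{I_i}|I_i|\,t^{-3/2}\le CK^{1/q}\tau\,t^{-3/2}.$$
Using $\tau^{-1/2}\le K^{1/p}$ and $1/p+1/q=1$, we get $\kappa_3+H\le CK(\tau/t)^{3/2}\le Cb^q$ on $[\min I_m,\tau]$. We can therefore take
$$g(t)=\kappa_3(t)\one_{\{t<\min I_m\}}+CK^{1/q}\tau\,t^{-3/2}\one_{\{t>\tau\}}.$$
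Letting $m\to\infty$ gives
\begin{equation}\label{step3}
v[\kappa_3](T)\le CK^{1/q}(\tau/T)^{1/2}.
\end{equation}

Suppose first that $\tau\le T/4$. Then $K=\tau^{-p/2}$ by continuity, and $\kappa_2\ge K/3$ on $(\tau,2\tau]$. Hence
$$G\kappa_2(T)\ge cK\tau T^{-1/2}=cK^{1/q}(\tau/T)^{1/2},$$
and \eqref{step2} and~\eqref{step3} finish the proof.

If $\tau>T/4$, then $\kappa_1\ge K/8$ on $(T/2,T]$. Let $r=K^{1/p}\ge T^{-1/2}$ and $W=\frac K{16}G_r\one_{(T/2,T]}$. This function vanishes on $(0,T/2]$ and is at most $K^{1/q}/16$. By~\eqref{res}, it is a subsolution for $\kappa_1$. Thus
$$v[\kappa_1](T)\ge W(T)=\frac{K^{1/q}}{16}\int_0^{r^2T/2}k_1(s)\,ds\ge cK^{1/q},$$
and \eqref{step1} and~\eqref{step3} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Lemmas~\ref{lem-general} and~\ref{lem-hom} provide $C\ge1$ with $C^{-1}w\le v\le C\Delta w$ on $(0,1]$. Now~\eqref{main-upper} follows from Lemma~\ref{lem-ver}.

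Put $\hat v=C\Delta w$, so that $v\le\hat v\le C^2\Delta v$. The proposed strategy is $\xi_t=-X_t\hat v(1-t)^\beta$. It is bounded and so has finite cost. The integrand in~\eqref{excess} equals
$$X^p\big(\hat v^q-p\hat v^\beta v+(p-1)v^q\big)\le X^p(\hat v^q-\hat v^\beta v)\le\Big(1-\frac1{C^2\Delta}\Big)|\xi|^p.$$
Hence $\cC_z(\xi)\le V_z(\phi,\varrho)+(1-(C^2\Delta)^{-1})\cC_z(\xi)$, which is the assertion.
\end{proof}

We now prepare for the proof of Theorem~\ref{thm-lower}, and abbreviate $V(\phi)=V_0(\phi,0)$. Fix an integer $N\ge2$ and put $\ell_j=4^{-j}$. Let $\cT_N$ consist of the single interval $Q_0=[\frac14,\frac14+\ell_N]$. For $N\le j<2N$, let $\cT_{j+1}$ consist of the first and last quarters of the intervals in $\cT_j$. These intervals form a binary tree whose \emph{leaves} are the members of $\cT_{2N}$. Every interval $J$ of the tree satisfies $6J\subset(0,1/2)$. Members of $\cT_i$ are at least $2\ell_i$ apart and have $(\ell_i/\ell_j)^{1/2}$ descendants in $\cT_j$. Therefore
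\begin{equation}\label{count}
\text{an interval of length $x\ge\ell_j$ meets at most $C(x/\ell_j)^{1/2}$ members of $\cT_j$.}
\end{equation}

Write $\ell=\ell_{2N}$. To a leaf $I$ we attach the running penalty
$$\phi_I=\ell^{-(p+1)/2}\,\one_{I\times[0,\sqrt\ell\,]},$$
with source $\kappa_I$. Since $\int_0^{\sqrt\ell}e_s(y)\,dy\le\min\{s^{-1/2},\ell s^{-3/2}\}$, formula~\eqref{source} gives
\begin{equation}\label{leaf1}
\kappa_I\le C\ell^{-p/2}\omega_I.
\end{equation}
Since $P_0[S_s\le\sqrt\ell\,]$ is comparable to $\min\{1,\sqrt{\ell/s}\}$, formula~\eqref{Gkappa} gives
\begin{equation}\label{leaf2}
G\kappa_I(t)\le C\ell^\sigma(\ell+\dist(t,I))^{-1/2},\qquad G\kappa_I(1)\ge c\ell^\sigma.
\end{equation}
For an interval $Q$ of the tree, let $\phi_Q$ be the sum of the $\phi_I$ over the leaves $I\subset Q$. The next bound does not depend on the number of these leaves.

\begin{lemma}\label{lem-KO}
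There is $C_2=C_2(p)$ such that $V(\phi_Q)\le C_2\ell_i^\sigma$ for all $Q\in\cT_i$ and $N\le i\le2N$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem-bump} with $T=1$ to the intervals $3J$, where $J\in\cT_j$, $J\subset Q$, and $i\le j\le2N$. We take $a_{3J}=\theta_j$. By~\eqref{leaf1}, the source of $\phi_Q$ is at most $CH$. Moreover,
\begin{equation}\label{Hbound}
H(t)\le C\sum_{j=i}^{2N}2^{pj}\sum_{J\in\cT_j,\,J\subset Q}\Big(1+\frac{\dist(t,J)}{\ell_j}\Big)^{-3/2}.
\end{equation}
Let $\delta_j(t)$ be the distance from $t$ to the union of the intervals in the inner sum. It is nondecreasing in $j$. Grouping these intervals dyadically by their distance from $t$ and using~\eqref{count}, we see that the inner sum is at most $C(1+\delta_j(t)/\ell_j)^{-1}$.

For $t\in3Q$, let $j(t)$ be the largest $j\le2N$ with $\delta_j(t)\le\ell_j$. Then $b(t)\ge\theta_{j(t)}$, and $\delta_j(t)>\ell_{j(t)+1}$ for $j>j(t)$. Since $p<2$,
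$$H(t)\le C\sum_{j\le j(t)}2^{pj}+C\sum_{j>j(t)}2^{pj}4^{j(t)-j}\le C2^{pj(t)}\le Cb(t)^q.$$
For $t\notin3Q$, the inner sum in~\eqref{Hbound} has $2^{j-i}$ terms, and so
$$H(t)\le C\sum_{j\ge i}2^{pj}2^{j-i}\ell_j^{3/2}\dist(t,Q)^{-3/2}\le C\ell_i^{\sigma+1/2}\dist(t,Q)^{-3/2}.$$
We can thus take $g(t)=C\ell_i^{\sigma+1/2}\dist(t,Q)^{-3/2}\one_{\{t\notin3Q\}}$. As $Q\subset(0,1/2)$, we have $Gg(1)\le C\ell_i^\sigma$.
\end{proof}

Next, retain each edge of the tree independently with probability $\alpha=2^{1-p}\in(\frac12,1)$. This value is chosen so that
\begin{equation}\label{critical}
(2\alpha)^{j-N}\ell_j^\sigma=\ell_N^\sigma.
\end{equation}
Let $\cK$ be the set of leaves connected to the root, and let $\phi_\cK=\sum_{I\in\cK}\phi_I$. For each realization of $\cK$, this is a deterministic penalty known to the investor.

\begin{lemma}\label{lem-cost}
We have $\bE[V(\phi_\cK)]\ge cN^{1-p}\ell_N^\sigma$.
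\end{lemma}

\begin{proof}
For $J\in\cT_j$ let $\mu(J)=\ell^\sigma\#\{I\in\cK:I\subset J\}$. Given that $J$ is connected to the root, $\mu(J)/\ell_j^\sigma$ is a generation size of a Galton--Watson process divided by its mean. For a supercritical process with bounded offspring, these ratios are bounded in $L^q$ uniformly in the generation; see~\cite{BD}. Hence
\begin{equation}\label{moments}
\bE[\mu(Q_0)]=\ell_N^\sigma,\qquad\bE[\mu(J)^q]\le C\alpha^{j-N}\ell_j^{\sigma q}.
\end{equation}
Put $h=\sum_{I\in\cK}G\kappa_I$. By~\eqref{leaf2}, $\bE[h(1)]\ge c\ell_N^\sigma$. We claim that
\begin{equation}\label{energy}
\bE[G(h^q)(1)]\le CN\ell_N^\sigma.
\end{equation}

Let $t\in3Q_0$, and let $j(t)$ be the largest $j$ such that $t\in3J$ for some $J\in\cT_j$. For a leaf $I$, consider the smallest interval $J\supset I$ of the tree with $t\in3J$. Either $J=I$ or $\dist(t,I)>|J|/4$. So~\eqref{leaf2} gives
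$$h(t)\le C\sum_{j=N}^{j(t)}\ell_j^{-1/2}\sum_{J\in\cT_j}\mu(J)\one_{3J}(t).$$
Each inner sum has at most two nonzero terms. By H\"older's inequality,
$$h(t)^q\le C\sum_{j=N}^{j(t)}2^{(j(t)-j)/2}\ell_j^{-q/2}\sum_{J\in\cT_j}\mu(J)^q\one_{3J}(t).$$
By~\eqref{count}, for $J\in\cT_j$ the set $\{t\in3J:j(t)=j+i\}$ has measure at most $C2^i\ell_{j+i}=C2^{-i}\ell_j$. Thus $\int_{3J}2^{(j(t)-j)/2}\,dt\le C\ell_j$. Using \eqref{moments}, \eqref{critical}, and the identity $1-q/2+\sigma q=\sigma$, we obtain
$$\bE\int_{3Q_0}h(t)^q\,dt\le C\sum_{j=N}^{2N}(2\alpha)^{j-N}\ell_j^{1-q/2+\sigma q}=C(N+1)\ell_N^\sigma.$$
The kernel $k(1-t)$ is bounded on $3Q_0$. Outside $3Q_0$ we have $h(t)\le C\mu(Q_0)\dist(t,Q_0)^{-1/2}$. Since $q>2$, this region contributes at most $C\ell_N^{\sigma q}\ell_N^{1-q/2}=C\ell_N^\sigma$ to the left-hand side of~\eqref{energy}. This proves the claim.

By monotonicity and~\eqref{elementary}, for $0<\eps\le1$,
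$$\bE[V(\phi_\cK)]\ge\bE[V(\eps\phi_\cK)]\ge(c\eps-CN\eps^q)\ell_N^\sigma.$$
It remains to take for $\eps$ a small constant multiple of $N^{-1/\beta}=N^{1-p}$.
\end{proof}

In contrast, the probability of meeting $\cK$ decays at least like $1/N$, whatever the dependence structure of the set that is to meet it. The proof is an averaged form of the recursion in~\cite{Lyons,Marchal,PP}.

\begin{lemma}\label{lem-tree}
Let $\cR$ be a random set of leaves independent of $\cK$, and let $\gamma>0$. Suppose that
$$\bP[\text{$\cR$ contains a leaf $I\subset J$}]\le\gamma\,(2\alpha)^{N-j}\qquad\text{for all $J\in\cT_j$, $N\le j\le2N$.}$$
Then $\bP[\cR\cap\cK\ne\emptyset]\le C\gamma/N$.
\end{lemma}

\begin{proof}
Given $\cR$, let $e^{-\Gamma_J}$ be the probability that no leaf $I\subset J$ of $\cR$ is connected to $J$. Thus $\Gamma_J\in[0,\infty]$. If $J$ has children $J'$ and $J''$, then
$$\Gamma_J=F(\Gamma_{J'})+F(\Gamma_{J''}),\qquad F(x)=-\log(1-\alpha+\alpha e^{-x}).$$
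The function $\alpha/F(x)-1/x$ is continuous and positive on $(0,\infty)$, because $F$ is strictly concave with $F(0)=0$ and $F'(0)=\alpha$. Its limits at $0$ and $\infty$ are $(1-\alpha)/2$ and $\alpha/F(\infty)$. It is therefore bounded below by some $c_0=c_0(p)>0$, which means that $F(x)\le\alpha x/(1+c_0x)$.

Consider the measure $\nu_j=\alpha^{j-N}\sum_{J\in\cT_j}\bP[\Gamma_J\in\cdot\,,\ \Gamma_J>0]$. By assumption its mass is at most $\gamma$. We add an atom at $0$ to make its mass equal to $\gamma$, and put $m_j=\int x\,\nu_j(dx)$. For $j>N$, Jensen's inequality gives
$$m_{j-1}\le\int\frac x{1+c_0x}\,\nu_j(dx)\le\Big(\frac1{m_j}+\frac{c_0}\gamma\Big)^{-1},$$
with the usual conventions at $0$ and $\infty$. Iterating $N$ times yields $m_N\le\gamma/(c_0N)$. Finally,
\[\bP[\cR\cap\cK\ne\emptyset]=\bE[1-e^{-\Gamma_{Q_0}}]\le m_N.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
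Let $N=\lfloor(\log_2M)/(2p+2)\rfloor$. Since $AB\ge1$, we may assume that $N\ge2$. The functions $\phi_I$ have disjoint supports and height $2^{(2p+2)N}\le M$. Hence~\eqref{approx} applies to the sum of any subfamily of them.

Put $\gamma=C_2A\ell_N^\sigma$. If $\gamma>1$, then $AB\ge A\ge c2^{(2-p)N}\ge cN^{2-p}$, and we are done. So assume that $\gamma\le1$.

Take $Z$, $\cK$, and standard exponential variables $\zeta_I$, one for each leaf, to be independent. Let $\cR=\{I:\<\phi_I,Z'\>>\zeta_I\}$. For every deterministic set $\mathcal A$ of leaves,
\begin{equation}\label{cox}
\bP[\cR\cap\mathcal A\ne\emptyset]=1-\exp\Big(-\Lambda_Z\Big(\sum_{I\in\mathcal A}\phi_I,0\Big)\Big).
\end{equation}
By~\eqref{approx}, Lemma~\ref{lem-KO}, and~\eqref{critical},
$$\Lambda_Z(\phi_J,0)\le C_2A\ell_j^\sigma=\gamma\,(2\alpha)^{N-j}\qquad\text{for }J\in\cT_j.$$
Thus $\cR$ satisfies the assumption of Lemma~\ref{lem-tree}. Also, $\Lambda_Z(\phi_\cK,0)\le\Lambda_Z(\phi_{Q_0},0)\le1$, and $x\le2(1-e^{-x})$ on $[0,1]$. Combining Lemma~\ref{lem-cost}, \eqref{approx}, \eqref{cox}, and Lemma~\ref{lem-tree}, we get
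\begin{align*}
cN^{1-p}\ell_N^\sigma&\le\bE[V(\phi_\cK)]\le B\,\bE[\Lambda_Z(\phi_\cK,0)]\\
&\le2B\,\bP[\cR\cap\cK\ne\emptyset]\le CAB\,\frac{\ell_N^\sigma}N.
\end{align*}
Hence $AB\ge cN^{2-p}\ge c(\log M)^{2-p}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-exact}]
Write $g(\lambda)=V_0(0,\lambda)$. For this penalty $G\kappa=\lambda$, so~\eqref{elementary} gives $g(\lambda)=\lambda+O(\lambda^q)$. Also $g(\lambda)<\lambda$, since the solution of $v=\lambda-G\psi(v)$ cannot vanish almost everywhere.

If the proposition were false, there would be a sequence of pairs $Z$ with $A,B\to1$. Along a subsequence, the total masses of $Z''$ would converge in law on $[0,\infty]$ to some $\zeta$ with $\bE[e^{-\lambda\zeta}]=e^{-g(\lambda)}$ for $0<\lambda\le1$. As $\lambda\downarrow0$, the variable $(1-e^{-\lambda\zeta})/\lambda$ increases to $\zeta$. Its mean tends to $1$, and its variance is
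$$\lambda^{-2}\big(e^{-g(2\lambda)}-e^{-2g(\lambda)}\big)=O(\lambda^{q-2})\longrightarrow0.$$
Thus $\zeta=1$ a.s., and $g(\lambda)=\lambda$. This is a contradiction.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Almgren} R.~Almgren. Optimal execution with nonlinear impact functions and trading-enhanced risk. \emph{Appl. Math. Finance} 10, 2003.

\bibitem{AC} R.~Almgren and N.~Chriss. Optimal execution of portfolio transactions. \emph{J. Risk} 3, 2000.

\bibitem{ATHL} R.~Almgren, C.~Thum, E.~Hauptmann, and H.~Li. Direct estimation of equity market impact. \emph{Risk} 18, 2005.

\bibitem{AHR} J.~An, C.~Henderson, and L.~Ryzhik. Voting models and semilinear parabolic equations. \emph{Nonlinearity} 36, 2023.

\bibitem{AJK} S.~Ankirchner, M.~Jeanblanc, and T.~Kruse. BSDEs with singular terminal condition and a control problem with constraints. \emph{SIAM J. Control Optim.} 52, 2014.

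\bibitem{BMO} C.~Belak, J.~Muhle-Karbe, and K.~Ou. Optimal trading with general signals and liquidation in target zone models. arXiv:1808.00515.

\bibitem{BD} N.~H. Bingham and R.~A. Doney. Asymptotic properties of supercritical branching processes I: The Galton--Watson process. \emph{Adv. Appl. Probab.} 6, 1974.

\bibitem{DF} D.~A. Dawson and K.~Fleischmann. A super-Brownian motion with a single point catalyst. \emph{Stochastic Process. Appl.} 49, 1994.

\bibitem{DGL} D.~A. Dawson, L.~G. Gorostiza, and Z.~Li. Nonlocal branching superprocesses and some related models. \emph{Acta Appl. Math.} 74, 2002.

\bibitem{Dynkin} E.~B. Dynkin. \emph{An Introduction to Branching Measure-Valued Processes}. American Mathematical Society, 1994.

\bibitem{EQW} R.~Elliott, J.~Qiu, and W.~Wei. Optimal liquidation in target zone models and Neumann problem of backward SPDEs with singular terminal condition. arXiv:1911.01634.

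\bibitem{FLG} K.~Fleischmann and J.-F. Le Gall. A new approach to the single point catalytic super-Brownian motion. \emph{Probab. Theory Related Fields} 102, 1995.

\bibitem{HW} L.~I. Hedberg and T.~H. Wolff. Thin sets in nonlinear potential theory. \emph{Ann. Inst. Fourier} 33, 1983.

\bibitem{Krugman} P.~R. Krugman. Target zones and exchange rate dynamics. \emph{Quart. J. Econ.} 106, 1991.

\bibitem{Lyons} R.~Lyons. Random walks, capacity and percolation on trees. \emph{Ann. Probab.} 20, 1992.

\bibitem{Marchal} P.~Marchal. The best bounds in a theorem of Russell Lyons. \emph{Electron. Commun. Probab.} 3, 1998.

\bibitem{NS} E.~Neuman and A.~Schied. Optimal portfolio liquidation in target zone models and catalytic superprocesses. \emph{Finance Stoch.} 20, 2016. arXiv:1504.06031.

\bibitem{PP} R.~Pemantle and Y.~Peres. The critical Ising model on trees, concave recursions and nonlinear capacity. \emph{Ann. Probab.} 38, 2010.

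\bibitem{PS} Y.~Peres and B.~Solomyak. How likely is Buffon's needle to fall near a planar Cantor set? \emph{Pacific J. Math.} 204, 2002.

\bibitem{Schied} A.~Schied. A control problem with fuel constraint and Dawson--Watanabe superprocesses. \emph{Ann. Appl. Probab.} 23, 2013.

\end{thebibliography}
\end{document}
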